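# Hard Bounded Knapsack Problems for Branch and Cut with Small-Coefficient Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a lower bound for methods that combine branching on arbitrary integer disjunctions, split cuts, and the reuse of solved subproblems, as in dynamic programming and conflict learning. The coefficients of disjunctions and cuts are unrestricted. A stored subproblem may have any number of inequalities, provided that all but one have polynomially bounded coefficients.

Consider a random value-independent knapsack problem with $n$ items, an odd multiplicity $U$ between $n^{\varepsilon}$ and $n^{1/4}$, and half the total weight as its capacity. Draw the weights from $\{1,\dots,M\}$, where $n(2U+1)^n\le M\le n^{n/3}$. With high probability, every optimality proof of the above kind has size $\exp(n^{\Omega(1)})$. The same bound follows for the dag-like proof system R(CP), with polynomially bounded coefficients and lines of any length, on equations with coefficients $0,1,-2$ in polynomially bounded integer variables.

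Both results come from a deterministic theorem on convex sets that contain an ellipsoid of large lattice width. The 0-1 case is not covered.

## 1. Introduction

Our subject is the value-independent knapsack problem with bounded variables,

$$\text{(BKP)}\qquad \max\{ax \mid ax\le b,\ \ 0\le x_j\le U,\ \ x_j\text{ integer},\ \ j=1,\dots,n\},$$

with positive integer data. If no solution fills the knapsack, then a proof of optimality must show, in particular, that there is no integer point in

$$K(a,b)=\{x\in[0,U]^n\mid ax=b\}.$$

Balas and Zemel [2] closed their study of large knapsack problems by looking for the hard instances. They proposed a measure of difficulty, and found that cutting planes solved some problems on which their enumerative method failed. Later codes combine additional valid inequalities with dynamic programming [20]. We ask which problems remain hard when general branching, cuts and stored subproblems are all available.

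Chvátal [7] showed that random 0-1 problems with large weights are hard for branching on variables combined with dynamic programming; see [15], [17] for extensions. For general disjunctions, exponential bounds were obtained in [8], [9] for polytopes with exponentially many constraints. Gläser and Pfetsch [13] proved bounds of the form $\exp(n^{\Omega(1)})$ for compact formulations. These results on general disjunctions concern trees, in which a subproblem solved in one branch cannot be used in another.

Allowing such reuse leads to Krajíček's system R(CP) [18], whose lines are disjunctions of integer inequalities. His lower bound needs both small coefficients and few inequalities per line; see the discussion in [11]. A recent paper [10] gives a bound with neither restriction, for explicit systems obtained from 3-CNF formulas by dropping the upper bounds on the variables. Those systems become easy when the bounds are restored. To our knowledge, no superpolynomial bound was known for lines of unrestricted length on integer programs with polynomially bounded data and variables, even for proofs with polynomially bounded coefficients.

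We prove such a bound, and allow unrestricted branching and cutting in addition. Our measure of difficulty is the lattice width of an ellipsoid inscribed in the relaxation (section 2). The proof has three ingredients.

The first is that a stored subproblem has a small *core*. Near a suitably chosen point, membership in a polyhedron with very many small-coefficient inequalities is decided by the values of a few integer linear forms (section 3). This plays the part of Håstad's switching lemma [14].

The second is a way to answer a question about many subproblems at once. A convex set that is wide in every integer direction can be narrowed, at small cost, so that it either enters one of the subproblems or can never enter any of them (section 4).

The third is a binary search, which reaches a contradiction after logarithmically many such questions (section 5). Searches of this kind are familiar from bounded arithmetic [6].

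Section 6 applies the result to random instances of (BKP) in the parameter range given in the abstract, and states what remains open.

## 2. Proofs with Memory and a Measure of Difficulty

Let $\mathcal A\subseteq\mathbb R^n$ be a rational affine subspace containing an integer point. A *form* is the restriction to $\mathcal A$ of a function $zx+z_0$ with $z$ and $z_0$ integral. Its *range* on a set is its supremum minus its infimum there.

Let $K\subseteq\mathcal A$ be convex. A *refutation with memory* of $K$ consists of polyhedra $P_1,\dots,P_t=\mathcal A$, called *states*, and binary trees $T_1,\dots,T_t$. Each state is given by a list of inequalities $f\le0$, where $f$ is a form; the last list is empty. Each internal node of a tree branches on $f\le0\ \vee\ 1-f\le0$ for some form $f$. If $L$ is the polyhedron defined by the path to a leaf of $T_i$, we require that

$$K\cap P_i\cap L=\emptyset\qquad\text{or}\qquad K\cap P_i\cap L\subseteq P_j\ \text{ for some }j<i. \tag{1}$$

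By induction, no $K\cap P_i$ contains an integer point. The *size* is the total number of leaves plus the total length of the lists.

The case $t=1$ is branch and bound with general disjunctions [4]. It includes split cuts: branch on the cut, scaled to integers, and refute the violating side by the split.

Refutations in R(CP) are also included, with a constant factor increase in size. The negation of a line is a state. An inference has at most two premises, each with at most one active inequality, and branching on those inequalities gives leaves that satisfy (1).

**Theorem 1.** For every $C\ge1$ there are $c>0$ and $W_0$ with the following property. Suppose that $K$ contains an ellipsoid $E$, of full dimension in $\mathcal A$, on which every nonconstant form has range at least $W\ge W_0$. Consider a refutation with memory of $K$ in which every list contains at most one form of range greater than $W^C$ on $E$. Then its size is at least $\exp(W^c)$.

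The constants do not depend on the dimension, and nothing is assumed about the forms in the trees.

Sections 3–5 prove Theorem 1. Throughout, $C$ is fixed and $W$ is sufficiently large. Put

$$B=W^{1/1000},\qquad D=B^{10},\qquad \alpha=W^{-1/10},$$

$$J=\lceil10C\rceil+1,\qquad \ell=\lfloor B^{1/(J+3)}\rfloor,\qquad q=2(\ell+1)^J.$$

Then $\ln W=o(\ell)$ and $q\ell^2=o(B)$. We assume that the refutation has size $s\le e^{\ell/3}$, and derive a contradiction.

Choose Euclidean coordinates on $\mathcal A$ in which $E$ is the closed ball of diameter $W^{1/2}$ about the origin. Every nonconstant form then satisfies

$$|\nabla f|\ge W^{1/2}. \tag{2}$$

Call a form in a list *short* if its range on $E$ is at most $W^C$. Let $h_i$ be the remaining form in the list of $P_i$, with $h_i=0$ if there is none.

For a leaf of the first kind in (1), call $P_i\cap L$ *forbidden*. For a leaf of the second kind, call $P_i\cap L\cap\{f\ge1\}$ forbidden for every $f$ in the list of $P_j$. There are at most $s^2$ forbidden polyhedra, and all miss $E$. Each nonempty one therefore has a *separating vector*: a unit vector $u$ with $ux>W^{1/2}/2$ on the polyhedron.

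## 3. The Core of a Stored Subproblem

We first show that a maximum of affine functions rarely has many independent near-ties. The bound does not depend on the number of functions. The proof uses Minty's map $x\mapsto x+\partial F(x)$, a standard tool in the study of singularities of convex functions [1].

**Proposition 1.** Let $F$ be the maximum of finitely many affine functions on $\mathbb R^d$ with gradients of norm at most 2. Let $\tau>0$ and $1\le k\le d$. Call $\xi$ *bad* if $k+1$ of the functions are within $\tau$ of $F$ at $\xi$, and the differences between one of their gradients and the other $k$ span a parallelepiped of $k$-volume at least $(\alpha/2)^k$. A uniformly random $\xi\in[-1,1]^d$ is bad with probability at most

$$\bigl(17kd^{3/2}\sqrt\tau/\alpha\bigr)^k.$$

*Proof.* By the Cauchy–Binet formula, at a bad point there are $k$ coordinates on which the $k+1$ gradients project to a simplex of volume at least $v=(\alpha/(2k\sqrt d))^k$. Fix such a set of coordinates, in one of at most $d^k$ ways, and fix the values of all the others.

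Let $Z\subseteq[-1,1]^k$ be the set of points $\eta$ that have such a simplex $\Sigma(\eta)$. For $p\in\Sigma(\eta)$ and every $\eta'$,

$$F(\eta')\ge F(\eta)-\tau+p(\eta'-\eta).$$

Suppose that $\eta+p=\eta'+p'$ with $p'\in\Sigma(\eta')$. Adding this inequality to its counterpart for $p'$ gives $|\eta-\eta'|^2\le2\tau$.

Take a maximal subset of $Z$ with mutual distances greater than $\sqrt{2\tau}$. The corresponding sets $\eta+\Sigma(\eta)$ are disjoint and lie in $[-3,3]^k$, so there are at most $6^k/v$ of them. Cubes of side $2\sqrt{2\tau}$ about the chosen points cover $Z$. Hence $Z$ has probability at most $(6\sqrt{2\tau})^k/v$. Multiplying by $d^k$ gives the bound. ∎

Let $\mathcal D$ consist of the short forms and their pairwise differences. Their gradients have norm at most $W^C$. Consider the equations $f=y$ with $f\in\mathcal D$, $y\in\mathbb Z$ and $|y-f(0)|\le W^{C+1}$. Let $\mathcal S_k$ be the family of nonempty solution sets, or *flats*, of at most $k$ such equations. Then $\mathcal S_0=\{\mathcal A\}$ and $|\mathcal S_k|\le e^{k\ell}$. For a flat $X$, let $\nabla_Xf$ be the component of $\nabla f$ parallel to $X$.

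We use the subspace form of the Johnson–Lindenstrauss lemma [16]. Given $N$ subspaces of dimension at most $q$, there is a linear map $\Pi$ into $\mathbb R^d$, with $d=O(q+\ln N)$, such that $|u|/2\le|\Pi u|\le2|u|$ on all of them.

Apply this to the lines through the separating vectors and, for each $X\in\mathcal S_q$, to all spans of at most $q$ vectors $\nabla_Xf$ with $f\in\mathcal D$. Since $\ln N=O(q\ell)$, we may take $d=\lfloor B\rfloor$. For $\xi\in[-1,1]^d$ set

$$g=W^{1/3}\,\Pi^{\mathsf T}\xi.$$

Let $Q_0$ be the open convex set defined by the inequalities

$$|u(x-g)|<B|u|,$$

where $u$ runs through the separating vectors and the nonzero vectors $\nabla_Xf$ with $X\in\mathcal S_q$, $f\in\mathcal D$. Under the standard Gaussian centered at $g$, each inequality fails with probability at most $2e^{-B^2/2}$. So $Q_0$ has probability at least $1/2$.

For these vectors $u$ and for $x\in Q_0$,

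$$|ux|\le(2W^{1/3}\sqrt d+B)|u|<W^{1/2}|u|/2.$$

Thus **$Q_0$ meets no forbidden polyhedron**. Also, $|f(x)-f(0)|\le W^{C+1}$ on $Q_0$ for every $f\in\mathcal D$. Finally, if $g_X$ is the orthogonal projection of $g$ on $X\in\mathcal S_q$, then

$$|f(x)-f(g_X)|\le B|\nabla_Xf|\qquad(x\in X\cap Q_0,\ f\in\mathcal D). \tag{3}$$

The next procedure examines the set $\mathcal L$ of short forms of one state. It asks for the values of certain forms, which make up the core. The answers may be any integers for which the resulting flat meets $Q_0$. Put $\Delta_i=\alpha^iW^C$.

**Procedure 1.**

0. Set $X=\mathcal A$ and $i=0$. If $\mathcal L$ is empty, stop. Otherwise choose $f_0\in\mathcal L$.

1. Let $Y=\{f\in\mathcal L: |\nabla_X(f-f_0)|\le\Delta_i\}$. If $i=J$, go to 3. Otherwise let $Y^*$ consist of the members of $Y$ whose value at $g_X$ is within $2B\Delta_i$ of the largest value on $Y$. Replace $f_0$ by a member of $Y^*$.

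2. As long as possible, pick $f\in Y^*$ such that $\nabla_X(f-f_0)$ has distance greater than $\Delta_{i+1}$ from the span of the vectors already picked in this pass. Then ask for the values of all the picked differences $f-f_0$, and add the resulting equations to $X$. Increase $i$ by 1 and go to 1.

3. Ask for the value of $f_0$, add that equation to $X$, and stop.

**Proposition 2.** There is a choice of $\xi$ such that, for every state and every sequence of answers, Procedure 1 asks at most $q$ questions. Its final flat $X\in\mathcal S_q$ is of at least one of two kinds:

- *accepting*: every $f\in\mathcal L$ satisfies $f<1$ throughout $X\cap Q_0$;
- *rejecting*: some $f\in\mathcal L$ satisfies $f>0$ throughout $X\cap Q_0$.

*Proof.* Put $n_0=0$, $k_i=(n_i+2)\ell$ and $n_{i+1}=n_i+k_i$. Then $n_J+2=q$.

Fix $i<J$, a flat $X\in\mathcal S_{n_i}$, a state, and one of its short forms $f_0$. These determine $Y$ independently of $\xi$. The functions

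$$\xi\mapsto\frac{(f-f_0)(g_X)}{W^{1/3}\Delta_i}\qquad(f\in Y)$$

are affine. Their gradients $\Pi\nabla_X(f-f_0)/\Delta_i$ have norm at most 2.

If step 2 picks $k_i$ vectors, they span volume at least $(\alpha\Delta_i)^{k_i}$. The map $\Pi$ reduces this volume by a factor of at most $2^{k_i}$. So $\xi$ is bad in the sense of Proposition 1, with $k=k_i$ and $\tau=2BW^{-1/3}$. Since $k_i,d\le B$, this has probability at most $e^{-k_i}$.

For each $i$ there are at most $e^{(n_i+1)\ell}$ choices of the fixed data. The total probability is therefore at most $Je^{-\ell}<1$. Choose $\xi$ outside all these events. By induction, at most $n_i$ questions have been asked when step 1 is reached with index $i$. This proves the bound on the number of questions.

The case $\mathcal L=\emptyset$ is accepting. Otherwise we claim that, whenever $Y$ is formed in step 1, it contains every member of $\mathcal L$ that attains $\max_{f\in\mathcal L}f(x)$ at some $x\in X\cap Q_0$. This holds at first, since $Y=\mathcal L$. Two members of $Y$ have projected gradients within $2\Delta_i$ of each other, so by (3) every such maximizer lies in $Y^*$. After step 2, every member of $Y^*$ belongs to the next $Y$. The claim follows.

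On the final flat, $|\nabla_Xf|\le\Delta_J\le\alpha$ for all $f\in Y$. By (3), these forms have range less than $1/2$ on $X\cap Q_0$. Take a point of that set. If some $f\in Y$ is at least $1/2$ there, the flat is rejecting. Otherwise all members of $Y$ stay below 1, and by the claim the flat is accepting. ∎

Fix this $\xi$. A *piece* is a set $X\cap\{h<1\}$, where $X\in\mathcal S_q$ and $h$ is any form. The *pieces of $P_i$* are those in which $X$ is an accepting final flat for $P_i$ and $h=h_i$. All the states together have at most $e^{(q+1)\ell}$ pieces.

## 4. Fixing Integer Forms Without Losing Width

We need some standard facts about log-concave densities. Their marginals, defined pointwise by integration over fibers, are log-concave. A halfspace containing the mean has probability at least $1/e$. If $p$ is a log-concave density on $\mathbb R^d$ that is *isotropic*, meaning that it has mean zero and identity covariance, then

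$$p(0)\ge2^{-7d},\qquad p(v)\ge2^{-8d}\ \text{ for }|v|\le1/9,\qquad p\le2^{8d}d^{d/2}. \tag{4}$$

For $d=1$ one also has $p\le1$. All of this is in [19, Section 5].

A density on the line that is bounded by $m$ has standard deviation at least $1/(4m)$. Hence:

(∗) Conditioning a log-concave distribution on an event of probability $w$ leaves each affine function with at least $w/4$ times its former standard deviation.

A *condition* consists of three objects:

- a rational affine subspace $H\subseteq\mathcal A$ that contains an integer point and has codimension $r\le W^{1/4}$ in $\mathcal A$;
- a nonempty convex set $Q\subseteq H\cap Q_0$, open in $H$;
- a spherical Gaussian density $\gamma$ on $\mathcal A$, with standard deviation $\sigma\in[1/2,1]$ in each direction.

We denote the condition by $Q$; inclusions between conditions refer to these sets. Let $\mu_Q$ be the probability distribution on $Q$ with density proportional to $\gamma$. Its mean $\bar x_Q$ lies in $Q$. By the Brascamp–Lieb inequality [5], a form $f$ has standard deviation at most $|\nabla f|$ under $\mu_Q$. The condition is *wide* if every form that is nonconstant on $H$ has standard deviation at least $D$.

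Let $\det H$ be the determinant of the lattice of gradients of the forms that are constant on $H$. Define the *mass* and the *cost* of $Q$ by

$$\nu(Q)=\frac1{\det H}\int_Q\gamma,\qquad \kappa(Q)=-\ln\nu(Q)-\frac r6\ln W,$$

where the integral uses Lebesgue measure on $H$. The integral is at most $(2\pi\sigma^2)^{-r/2}\le1$. By (2) and Minkowski's theorem, $\det H\ge(W/r)^{r/2}$ for $r\ge1$. Therefore

$$\nu(Q)\le W^{-r/3}, \tag{5}$$

and in particular $r\le\kappa(Q)$. The definition of mass and the bound (5) also apply to translates of $H$ that contain no integer point.

The forms on $H$, taken modulo constants, make up a lattice $\Phi$. It is dual to the lattice of integer vectors parallel to $H$. We give it the Euclidean norm defined by standard deviation. The *saturation* of a subset of $\Phi$ is the intersection of its linear span with $\Phi$.

Let $F=(f_1,\dots,f_k)$ be a basis of a saturated sublattice. Then $F$ maps the integer points of $H$ onto $\mathbb Z^k$. If $p_F$ is the density of $F$ under $\mu_Q$, a change of variables gives

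$$\nu(Q\cap\{F=y\})=\nu(Q)\,p_F(y). \tag{6}$$

**Proposition 3.** Suppose that a log-concave density on $H$ gives every nonconstant form standard deviation at least $D/1000$. Then any set of at most $2B$ forms takes integer values at some point of positive density.

*Proof.* Forms that are constant on $H$ are integers there. Take a basis of the saturation of the given forms, of rank $k\le2B$, and put its distribution in isotropic position. Its integer value vectors become a translate of the dual lattice.

Banaszczyk's theorem [3] says that the minimum distance of a lattice of rank $k$, multiplied by the covering radius of its dual, is at most $k/2$. So some integer value vector lies within $1000B/D<1/9$ of the mean. By (4), the marginal density is positive there. ∎

A section of a convex set can be thin if it passes near the boundary. The next proposition removes this danger by trimming the set and shrinking it slightly. For $\Omega\subseteq Q$ write

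$$\Omega^-=\bar x_Q+(1-1/B)(\Omega-\bar x_Q)\subseteq Q.$$

**Proposition 4.** Let $Q$ be a condition of cost $\kappa\le B$. Let $m\le q$ forms from $\mathcal D$ be given, together with an arbitrary form $h$ and a number $\epsilon\in[e^{-B},1/2]$. Then there are a tuple $F$ of at most $2B$ forms and a relatively open convex set $\Omega\subseteq Q$, with $\mu_Q(\Omega)\ge1-\epsilon$, such that the following holds.

If $x\in\Omega^-$, $h(x)<1$ and $F(x)$ is integral, then $x$ belongs to a wide condition $Q'\subseteq Q\cap\{h<1\}$ on which the $m$ given forms are constant. It has the same Gaussian as $Q$, and

$$\kappa(Q')\le\kappa+4\ln(1/\epsilon)+(m+1)\ell.$$

*Proof. Choice of $F$.* Begin with the saturation $\Gamma$ of the $m$ given forms. Its determinant is at most $W^{Cm}$. As long as some element of $\Phi\setminus\Gamma$ has distance less than $D^2$ from the span of $\Gamma$, add it and saturate. When the rank is $k$,

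$$\det\Gamma\le W^{Cm}D^{2k}. \tag{7}$$

By (4) and (6), the section through $\bar x_Q$ on which $\Gamma$ is constant has mass at least $\nu(Q)2^{-7k}/\det\Gamma$. As long as $r+k\le W^{1/4}$, comparison with (5) gives

$$\frac{r+k}{6}\ln W\le\kappa+Cm\ln W.$$

Here we used $7\ln2+2\ln D\le(\ln W)/6$. It follows that $r+k\le2B$. Initially $r+k\le B+q$, and the rank increases by one at a time, so the process stops with $r+k\le2B$. Let $F$ be a basis of the final $\Gamma$.

*Choice of $\Omega$.* Use coordinates on $H$ in which $\mu_Q$ is isotropic. Put $G=B^{k+2}$. By (4), every marginal of dimension at most $k+2$ is at most $G$ everywhere, and at least $1/G$ on the ball of radius $1/9$.

Let $R$ be the span of the linear parts of $F$ and $h$, and let $p$ be the marginal density on $R$. Log-concavity gives $\sqrt{p(v)p(0)}\le p(v/2)$, so

$$\int\sqrt p\le2^{\dim R}/\sqrt{p(0)}\le G.$$

Let $\Omega$ consist of the points of $Q$ at whose projection $p>\eta$, where $\eta=(\epsilon/G)^2$. This set is convex and relatively open. Its complement has probability at most $\sqrt\eta\int\sqrt p\le\epsilon$.

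*A ball of high density.* Let $x$ be as in the statement. Its projection on $R$ is $(1-1/B)u$ for some $u$ with $p(u)>\eta$. Let $R'\supseteq R$ have dimension at most $\dim R+1$, and let $p'$ be the marginal on $R'$. Put $\beta=\epsilon^4/G^8$.

We claim that $p'(v)\ge\beta$ for some $v\in R'$ projecting to $u$. This is clear if $R'=R$. Otherwise the same use of log-concavity gives

$$\int\sqrt{p'(u,z)}\,dz\le\frac{2p(u/2)}{\sqrt{p'(0)}}\le G^2.$$

Since $\int p'(u,z)\,dz>\eta$, we get $\sup_zp'(u,z)>\eta^2/G^4=\beta$, as claimed.

Take convex combinations of $v$ with the ball of radius $1/9$ about the origin. They show that $p'\ge\beta$ on the ball of radius $1/(9B)$ about $(1-1/B)v$. At the center of this ball, $F$ and $h$ have the same values as at $x$. Consequently:

(∗∗) Within the affine subspace $\{F=F(x)\}$ of $R'$, which has dimension at most 2, there is an open ball of radius $1/(18B)$ on which $h<1$ and $p'\ge\beta$.

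*The cost.* Set $Q'=Q\cap\{F=F(x)\}\cap\{h<1\}$. Its affine hull contains an integer point, because $\Gamma$ is saturated and $F(x)$ is integral. By (∗∗) with $R'=R$, and the change of variables in (6),

$$\nu(Q')\ge\frac{\nu(Q)\,\beta}{18B\det\Gamma}.$$

By (7), the quantity $-\ln\nu$ increases by at most

$$4\ln(1/\epsilon)+28k\ln B+\ln(18B^{17})+Cm\ln W.$$

The second term is at most $(k/6)\ln W$, which the definition of cost subtracts. The last two terms total at most $(m+1)\ell$.

*The width.* Let $f$ be a form that is nonconstant on $Q'$. Let $z$ be the unit coordinate along the component of $f$ orthogonal to $\Gamma$. On $Q'$ we have $f=\text{const}+\lambda z$, and $\lambda\ge D^2$ by the choice of $\Gamma$.

Let $R'$ be spanned by $R$ and this coordinate. Integrate $p'$ over the part of $\{F=F(x),\ h<1\}$ with a given value of $z$. The result $\psi(z)$ is log-concave, and is proportional to the density of $z$ under $\mu_{Q'}$. It is bounded above by the marginal on the span of $F$ and $z$, so $\psi\le G$. By (∗∗), $\psi\ge\beta/(18B)$ on an interval of length $1/(18B)$.

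Put $\Lambda=\ln(18BG/\beta)=O(B\ln B)$. Contract that interval towards a mode of $\psi$ by the factor $1/\Lambda$. On the image, $\psi\ge(\sup\psi)/e$. The normalized density of $z$ is therefore at most $18eB\Lambda$, and its standard deviation is at least $B^{-3}$. So $f$ has standard deviation at least $D^2B^{-3}\ge D$. ∎

**Proposition 5.**

(a) Let $Q$ be a condition of cost $\kappa\le B$ in which every nonconstant form has standard deviation at least $D/100$. Then $Q$ contains a wide condition with the same Gaussian and cost at most $\kappa+3\ell$. Any one prescribed form of $\mathcal D$ can be made constant on it.

(b) If $Q$ is wide and a form $h$ satisfies $h<1$ on $Q$, then $h(\bar x_Q)\le0$.

(c) If $Q$ is wide, $\kappa(Q)\le B/2$, and a form $h$ satisfies $h(\bar x_Q)<1$, then $Q\cap\{h<1\}$ contains a wide condition.

*Proof.* (a) Apply Proposition 4 with $m\le1$, $h=0$ and $\epsilon=1/2$. Condition $\mu_Q$ on $\Omega$ and carry the result to $\Omega^-$ by the contraction. By (∗), nonconstant forms still have standard deviation at least $D/1000$. Proposition 3 supplies the required point $x$.

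(b) If $h$ is constant on $H$, its value is an integer. Otherwise (4) gives $h(\bar x_Q)\le1-D/9$.

(c) The set $Q\cap\{h<1\}$ has probability at least $1/e$. By (∗), part (a) applies to it. ∎

Say that $Q$ *excludes* a piece $Z$ if $Q\cap Z$ contains no wide condition. Every condition contained in $Q$ then also excludes $Z$.

**Proposition 6.** Let $Q$ be wide, with cost $\kappa\le B/2$ and $\sigma\ge3/4$. Given $N\le e^{(q+1)\ell}$ pieces, there is a wide condition $Q'\subseteq Q$ that either lies in one of them or excludes all of them. Its cost is at most $\kappa+O(q\ell)$, and its Gaussian has standard deviation at least $(1-1/B)\sigma$.

*Proof.* We may assume $N\ge1$. For each piece $Z=X\cap\{h<1\}$, apply Proposition 4 to the forms defining $X$ and to $h$, with $\epsilon=1/(2N)$. This gives $F_Z$ and $\Omega_Z$. The intersection $\Omega$ of the sets $\Omega_Z$ has probability at least $1/2$.

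Suppose that, for some $Z$, the tuple $F_Z$ is integral at a point $x\in Z\cap\Omega^-$. Proposition 4 gives a wide condition in $\{h<1\}$ that contains $x$ and on which the forms defining $X$ are constant. It lies in $Z$ and has the required cost.

Otherwise, by Proposition 3, no set $Z\cap\Omega^-$ contains a wide condition. Apply to $\gamma$ the contraction that takes $\Omega$ to $\Omega^-$. With this Gaussian, $\Omega^-$ is a condition of mass

$$(1-1/B)^{-r}\nu(\Omega)\ge\nu(Q)/2.$$

By (∗), its nonconstant forms have standard deviation at least $D/100$. Proposition 5(a) gives a wide condition inside it, and this condition excludes every piece. ∎

## 5. A Binary Search Through the Refutation

We construct a decreasing sequence of wide conditions. The first is $Q_0$, with $H=\mathcal A$ and the standard Gaussian centered at $g$. Its cost is at most $\ln2$, and it is wide by (2) and (∗).

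We shall apply Proposition 6 only $O(\ell)$ times, and then Proposition 5(a) at most $q$ times. All costs therefore remain $O(q\ell^2)=o(B)$, and $\sigma$ remains $1-o(1)$. So the hypotheses of these propositions hold throughout.

Write $Q$ for the current condition and $\bar x$ for its mean. Applying Proposition 5(b) and 5(c) to $h=1-f$ gives, for every form $f$,

$$Q\subseteq\{f>0\}\ \Rightarrow\ f(\bar x)\ge1,\qquad Q\text{ excludes }\{f>0\}\ \Rightarrow\ f(\bar x)\le0. \tag{8}$$

Both premises persist when $Q$ decreases.

**Step 1: find a state.** We maintain indices $i'\le i$ such that $Q$ lies in a piece of $P_i$ and excludes all pieces of the states with index less than $i'$. Initially $i'=1$ and $i=t$.

While $i'<i$, apply Proposition 6 to the pieces of $P_{i'},\dots,P_j$, where $j=\lfloor(i'+i)/2\rfloor$. If the new condition lies in one of them, let $i$ be the index of that state. Otherwise set $i'=j+1$. After $O(\ell)$ rounds, $i'=i$.

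Now $Q$ excludes all pieces of earlier states. Since $Q\subseteq Q_0$ lies in a piece of $P_i$, every form in the list of $P_i$ is less than 1 on $Q$. By Proposition 5(b), $\bar x\in P_i$ from now on.

**Step 2: find a leaf of $T_i$.** Initially every leaf is live. We discard a leaf only when its path contains an inequality $f\le0$ for which (8) guarantees $f(\bar x)\ge1$ from then on.

Some leaf always remains live. Indeed, $f(\bar x)\ge1$ and $1-f(\bar x)\ge1$ cannot both hold, so one can descend from the root without meeting such an inequality.

While at least two leaves are live, choose a node that has between one third and two thirds of them below it. Apply Proposition 6 to the pieces $\{f>0\}$, where $f\le0$ runs through the path to that node. If the new condition lies in one of these pieces, discard the leaves below the node. Otherwise $\bar x$ satisfies the whole path from now on, and we discard all other leaves. After $O(\ell)$ rounds, one leaf is live.

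Apply Proposition 6 once more, to the path of this leaf. The leaf cannot be discarded, so the second alternative occurs. If $L$ is its polyhedron, then $\bar x\in P_i\cap L$ from now on.

**Step 3: reach a forbidden polyhedron.** If the leaf is of the first kind in (1), then $\bar x$ already lies in a forbidden polyhedron.

Otherwise the leaf refers to a state $P_j$ with $j<i$. Run Procedure 1 for $P_j$. Answer each question by using Proposition 5(a) to make the requested form constant on $Q$. These values are integers, and the resulting flats meet $Q_0$. At the end, $Q$ lies in the final flat $X$.

If $X$ is rejecting, then (8) gives $f(\bar x)\ge1$ for a form $f$ in the list of $P_j$. If $X$ is accepting, then $Q$ excludes $X\cap\{h_j<1\}$ by Step 1. Proposition 5(c) then gives $h_j(\bar x)\ge1$; in particular $h_j\ne0$, so $h_j$ belongs to the list. In both cases $\bar x$ lies in a forbidden polyhedron.

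But $\bar x\in Q_0$, and $Q_0$ meets no forbidden polyhedron. Hence $s>e^{\ell/3}$. This proves Theorem 1, with any $c<1/(1000(J+3))$. ∎

## 6. Hard Knapsack Problems

It remains to find a wide ellipsoid in $K(a,b)$. Write $\|y\|$ for the distance from a real number $y$ to the nearest integer.

**Proposition 7.** Let $a_1,\dots,a_n$ be independent and uniform on $\{1,\dots,M\}$, where $2^n\le M\le n^{n/3}$. With probability $1-e^{-\Omega(n)}$,

$$|z-\theta a|\ge1/2\qquad\text{for all } z\in\mathbb Z^n\setminus\{0\}\text{ and all }|\theta|\le1/2,$$

where $|\cdot|$ is the usual Euclidean norm.

*Proof.* The inequality is immediate if $|\theta|\le1/(2M)$. If it fails for another $\theta$, then at least $15n/16$ indices satisfy $\|\theta a_j\|\le2/\sqrt n$.

Cover the set $1/(2M)\le|\theta|\le1/2$ by a grid of $O(M\sqrt n)$ of its points, with spacing at most $1/(M\sqrt n)$. Put $\delta=3/\sqrt n$. It suffices to show that no grid point satisfies $\|\theta a_j\|\le\delta$ for $15n/16$ indices. Let $N=\lfloor1/(2\delta)\rfloor$.

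Suppose first that $\|k\theta\|\ge N/M$ for $1\le k<N$. Summing a geometric series gives $|\mathbb E\,e^{2\pi ik\theta a_j}|\le1/(2N)$ for these $k$. The Fejér kernel

$$\sum_{|k|<N}(1-|k|/N)e^{2\pi iky}$$

is nonnegative, and is at least $N/3$ when $\|y\|\le\delta$. Its expectation at $y=\theta a_j$ is at most 2. Hence $\Pr(\|\theta a_j\|\le\delta)\le6/N$. All grid points of this kind together contribute a failure probability of at most

$$O(M\sqrt n)\,2^n(6/N)^{15n/16}\le n^{(1/3-15/32+o(1))n}.$$

Every other grid point lies within $N/M$ of a fraction with denominator less than $N$. There are only $n^{O(1)}$ such points. For one of them, let $k$ be the least positive integer with $k|\theta|>2\delta$. Then $\|k\theta\|>2\delta$ and $k\le4\delta M+1\le M/2$.

Two weights that differ by $k$ cannot both satisfy the inequality $\|\theta a_j\|\le\delta$. There are at least $M/2$ such pairs in $\{1,\dots,M\}$, and each number belongs to at most two. So the inequality has probability at most $3/4$. By Hoeffding's inequality, it holds for $15n/16$ indices with probability $e^{-\Omega(n)}$. ∎

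**Theorem 2.** Fix $\varepsilon\in(0,1/4)$ and $C\ge1$. There is $c>0$ with the following property. Let $U$ be odd, and suppose that

$$n^\varepsilon\le U\le n^{1/4},\qquad n(2U+1)^n\le M\le n^{n/3}.$$

Draw the $a_j$ independently and uniformly from $\{1,\dots,M\}$, and put $b=\lfloor\frac U2\sum_ja_j\rfloor$. With probability $1-o(1)$:

(a) $K(a,b)$ contains no integer point;

(b) every refutation with memory of $K(a,b)$, in which each list contains at most one form of range greater than $n^C$ on $K(a,b)$, has size at least $\exp(n^c)$.

*Proof.* If $ax=b$, then $\sum_j(2x_j-U)a_j\in\{0,-1\}$. For integer $x$ the coefficients $2x_j-U$ are nonzero, so this event has probability at most $2/M$. A union bound over the $(U+1)^n$ points proves (a).

Assume the conclusion of Proposition 7. The weights have greatest common divisor 1, since a common divisor $k\ge2$ would allow $\theta=1/k$ and $z=a/k$. So $\mathcal A=\{x\mid ax=b\}$ contains an integer point.

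The gradient of a form on $\mathcal A$ is $z-\theta a$ for some real $\theta$. Subtracting an integer multiple of $a$ from $z$, we may assume $|\theta|\le1/2$. If the form is nonconstant, then $z\ne0$, and the gradient has norm at least $1/2$.

The ball in $\mathcal A$ of radius $U/3$ about the point with all coordinates $b/\sum_ja_j$ lies in $K(a,b)$. Every nonconstant form has range at least $W=U/3$ on it. Since $n^C\le W^{2C/\varepsilon}$ for large $n$, Theorem 1 gives (b). ∎

Let $v$ be the optimal value of (BKP). By (a), $v<b$. An optimality proof with memory is a refutation of $\{x\in[0,U]^n\mid v+1\le ax\le b\}$, and it restricts to a refutation of $K(a,b)$. Thus Theorem 2 bounds its size, under the same restriction on the lists.

Every inequality with polynomially bounded coefficients has polynomial range. Stored states may therefore fix variables, bound cardinalities, or record any number of partial sums of weights rounded to $O(\log n)$ bits, over any subsets of the items. The usual dynamic program over exact partial weights is also covered. With probability at least $1-1/n$, all sums $ax$ over the integer points of the box are distinct, so each of its states is a single assignment to some of the variables.

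The bound does not arise from a mismatch between large input coefficients and small stored ones, as the following consequence shows.

**Corollary.** There are integer-infeasible systems of $O(n\log n)$ equations in $O(n\log n)$ variables, with coefficients in $\{0,1,-2\}$, right-hand sides in $\{0,1\}$, and explicit variable bounds of absolute value at most $n^2$, with the following property. For each fixed $C$, every dag-like R(CP) refutation whose variable coefficients have absolute value at most $n^C$ has size $\exp(n^{\Omega(1)})$. The number of inequalities in a line is unrestricted.

*Proof.* Take an instance from Theorem 2, with $\varepsilon=1/5$, for which (a) and the conclusion of Proposition 7 hold. Write $a_j=\sum_{i=0}^m2^ia_{ij}$ and $b=\sum_{i=0}^m2^ib_i$ in binary, where $m=O(n\log n)$. Put $r_i(x)=\sum_ja_{ij}x_j-b_i$. Introduce carries $y_0,\dots,y_{m-1}$, set $y_{-1}=y_m=0$, and consider the system

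$$r_i(x)+y_{i-1}-2y_i=0\quad(0\le i\le m),\qquad 0\le x_j\le U,\qquad |y_i|\le nU.$$

The equations are equivalent to $ax=b$ together with

$$y_i=\sum_{k\le i}2^{k-i-1}r_k(x)=-\sum_{k>i}2^{k-i-1}r_k(x).$$

The first expression shows that $|y_i|\le nU$ on $K(a,b)$. The second shows that $y_i$ is a form. Substituting for the carries therefore turns an R(CP) refutation as in the statement into a refutation with memory of $K(a,b)$ whose stored forms all have polynomial range. The proof of Theorem 2(b) applies. ∎

Some upper limit on $M$ is necessary in Theorem 2. For $M\ge n^{2n}$, branching along a reduced lattice basis refutes almost all of these equations with $O(n)$ nodes. This was shown by Pataki and Tural [21], following Furst and Kannan [12].

Two cases remain open. We have not treated 0-1 variables: a coordinate then has range at most 1, and Theorem 1 does not apply. Nor have we treated states with two unrestricted inequalities, such as a state that confines an exact partial weight to a very short interval. Such a state can be so thin that entering it costs more than Proposition 4 allows.
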